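# Rennala NSGD at Finite Bandwidth: Optimal Wall-Clock Time in Regular Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Sokolov, Tyurin and Richtárik (2026) bound the wall-clock time of non-Euclidean SGD on heterogeneous workers through the regularity constant $\kappa$ of the dual norm. Their model charges nothing for communication. We determine how far their bound extends when each worker has a link of finite speed. For arbitrary computation and transmission times, we find the optimal time over all $\kappa$-regular spaces of dimension $d$, up to logarithmic factors, in a regime of large noise and high dimension. The lower bound uses one norm for all clusters and allows arbitrary adaptive encoders with unlimited memory. For identical workers, the optimal time contains a cube-root term with no Euclidean counterpart. The free-communication bound survives when each worker can send $d/\sqrt\kappa$ bits while computing one gradient, and this threshold is sharp. On some clusters, neither the geometry nor the bandwidth causes a slowdown alone, yet together they cost a factor $d^{1/3}$.

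## 1 Introduction

**Geometry and hardware separate when communication is free.** Sokolov et al. (2026) study steepest descent in an arbitrary norm, with noise measured in the dual norm. For $N$ workers with computation times $\tau_1\le\dots\le\tau_N$, their method Rennala NSGD reaches $\|\nabla f(x)\|_*^2\le\varepsilon$ in time

$$
\widetilde O\left(\min_{S\in[N]}\Big(\frac1S\sum_{i=1}^S\frac1{\tau_i}\Big)^{-1}\Big(\frac{L\Delta}{\varepsilon}+\frac{\kappa L\Delta\sigma^2}{S\varepsilon^2}\Big)\right).\tag{1}
$$

This is the Euclidean bound with $\sigma^2$ replaced by $\kappa\sigma^2$. They leave communication costs for future work.

**Theory gap: finite links in a general norm.** A worker with a slow link can average many gradients and send a coarse sketch of the average. It can also describe individual gradients, using the shape of the dual ball to shorten the descriptions. In Euclidean space the first option suffices. In other spaces the second can be much faster, but only if a whole description fits into one iteration. Counting bits over the entire cluster does not capture this constraint.

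**Problem setup.** We minimize a smooth nonconvex function on $E=(\mathbb R^d,\|\cdot\|)$. A *protocol* obeys the following rules.

1. The server may give an idle worker $i$ a query point. After $\tau_i>0$ seconds, the worker holds a fresh stochastic gradient at that point. Workers keep all their responses.
2. When the link of worker $i$ is idle, the server may request any measurable Boolean function of the responses that this worker holds. The bit arrives after $\beta_i>0$ seconds. Computation and transmission may overlap.
3. The server's actions, their timing and its output depend only on a random seed and the bits received. Downlink messages and all other computations are free.

The model includes local averaging, stale gradients, error feedback and encoders that change during the run.

> *How much bandwidth does the bound (1) require, and what replaces it when less is available?*

**Our contributions.**

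**(i) The optimal time for heterogeneous workers.** We define an explicit time $t_\kappa$ in (3). The optimal wall-clock time over $\kappa$-regular spaces is $\widetilde\Theta(t_\kappa L\Delta/\varepsilon)$ (Theorems 1 and 2). The two bounds match when $\sigma^2/\varepsilon\ge d^3$, the dimension exceeds $L\Delta/\varepsilon$ by a logarithmic factor, and no single worker computes more than $\sigma^2/\varepsilon$ gradients in time $t_\kappa$.

**(ii) A cube-root law.** For identical workers and $q=\sigma^2/(N\varepsilon)$, Corollary 1 gives

$$
t_\kappa\asymp\tau+\beta+\tau\kappa q+\min\Big\{\sqrt{\tau\beta d\kappa q},\ \ \beta dq+(\tau\beta^2d^2q)^{1/3}\Big\}.
$$

Replacing $\sigma^2$ by $\kappa\sigma^2$ in the Euclidean formula produces only the first branch of the minimum. That substitution is therefore no longer optimal.

**(iii) The critical bandwidth.** The bound (1) remains attainable on every cluster with $\tau_i/\beta_i\ge d/\sqrt\kappa$, for all $\sigma^2\ge\varepsilon$ (Proposition 1). The threshold cannot be lowered by more than logarithmic factors (Corollary 2).

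## 2 Related Work

**Non-Euclidean Optimization.** The regularity framework is due to Juditsky and Nemirovski (2008). Hübler et al. (2026) and Zhang and Lin (2026) prove tight oracle bounds for the spectral norm, and Jin (2026) treats bounded Euclidean noise. These results do not restrict communication. Our hard function follows the chain method of Carmon et al. (2020) and Arjevani et al. (2023), including their soft projection. It reuses one block of dimension proportional to $d$ at every link.

**Time Complexity with Communication.** Tyurin and Richtárik (2023) settle the Euclidean problem with free communication. The closest result to ours is Shadowheart SGD (Tyurin et al., 2024), which treats heterogeneous computation and communication times in Euclidean space. Its complexity is given by an implicitly defined equilibrium time, an idea we adopt. Its lower bound concerns zero-respecting methods with prescribed unbiased compressors. Begunov and Tyurin (2026) also account for the downlink, again in Euclidean space.

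**Information-Constrained Optimization and Estimation.** Mayekar and Tyagi (2020) and Acharya et al. (2021a) study convex problems in $\ell_p$ spaces with one short message per gradient. Kim (2026) treats a strongly convex Gaussian model. Acharya et al. (2021b) allow several samples per user when estimating a discrete distribution. Our information bound adapts the Fisher-information argument of Barnes et al. (2020) and passes to mutual information through a log-Sobolev inequality, as in Aras et al. (2019). Our upper bound uses a variant of Lewis's determinant maximization (see Pisier, 1989), multilevel Monte Carlo (Giles, 2008), and the familiar device of compressing differences from a previous estimate.

## 3 Wall-Clock Time Under Finite Bandwidth

Notation is listed in Appendix A.

### 3.1 Oracle Model

We use the assumptions of Sokolov et al. (2026), with $x^0=0$ and $0<\varepsilon\le L\Delta$.

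**Assumption 1.** $\|\nabla f(x)-\nabla f(y)\|_*\le L\|x-y\|$ for all $x,y$, and $f(0)-\inf f\le\Delta$.

**Assumption 2.** A response $g$ at $x$ satisfies $\mathbb Eg=\nabla f(x)$ and $\mathbb E\exp(\|g-\nabla f(x)\|_*^2/\sigma^2)\le e$.

The dual space is *$\kappa$-regular* if there are a norm $\|\cdot\|_+$ and $\kappa_+\in[1,\kappa]$ such that $\frac12\|\cdot\|_+^2$ is $\kappa_+$-smooth with respect to $\|\cdot\|_+$ and $\|y\|_*^2\le\|y\|_+^2\le(\kappa/\kappa_+)\|y\|_*^2$. Every $d$-dimensional space is $d$-regular, so we take $1\le\kappa\le d$. Regularity implies, for independent centered vectors,

$$
\mathbb E\Big\|\sum_l\xi_l\Big\|_*^2\le\kappa\sum_l\mathbb E\|\xi_l\|_*^2.\tag{2}
$$

Both facts are proved in Sokolov et al. (2026).

### 3.2 The Time per Iteration

Put $B=\sigma^2/\varepsilon$. In $t$ seconds, worker $i$ can compute $k_i=\lfloor t/\tau_i\rfloor$ gradients and send $m_i=\lfloor t/\beta_i\rfloor$ bits. Define

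$$
U(t)=\sum_{i=1}^Nk_i\min\Big\{1,\frac{m_i}d\Big\},\qquad R_a(t)=\sum_{i=1}^N\min\Big\{k_i,\Big\lfloor\frac{am_i}d\Big\rfloor\Big\}.
$$

Here $U$ is the effective batch size when workers sketch their local averages. The quantity $R_a$ counts the gradients that can be reported individually with $d/a$ bits each. Set

$$
t_\kappa=\min\big\{t:\ U(t)+R_a(t)\ge aB\ \text{ for every }a\in[1,\kappa]\big\}.\tag{3}
$$

The binding value of $a$ can lie strictly between $1$ and $\kappa$. For positive integers $W$,

$$
U(Wt)\ge WU(t),\qquad R_a(Wt)\ge WR_a(t).\tag{4}
$$

### 3.3 Key Lemma: Trading Bits for Regularity

Let $K$ be the dual unit ball, $\mathcal L=\ln(ed)$, and $\ell(\Sigma)=\mathbb E\|\Sigma^{1/2}G\|_*$ for a standard Gaussian vector $G$. After about $d/a$ bits of a sample are removed, the remainder averages as if the regularity constant were $a$.

**Lemma 1.** *Let $X$ be a random vector in $K$ and let $a\in[1,d]$. There are a map $Q:K\to\mathbb R^d$ and a matrix $\Sigma\succ0$ such that, with $r=X-Q(X)$,*

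$$
\ln\#Q(K)\le C\mathcal L^6\frac da,\qquad \mathbb Err^\top\preceq\Sigma,\qquad|\Sigma^{-1/2}r|^2\le Cd,\qquad\ell(\Sigma)\le C\sqrt a.
$$

*They can be constructed from $O(\mathcal L)$ successive moment queries. Such a query specifies a map $Y$ from $K$ to the Euclidean unit ball of $\mathbb R^{d^2}$, and is answered by any vector within distance $c/(d\mathcal L^2)$ of $\mathbb EY(X)$.*

**Proof idea.** We shrink an ellipsoid that dominates the residual covariance, losing as little volume as possible. The optimality condition shows that $K$ has a small net in the directions that shrink. Each round halves a log-determinant gap. The small number of rounds is essential, since no worker may have time to send even one complete gradient. See Appendix D.3.

### 3.4 Main Theorems: Optimal Wall-Clock Time

**Theorem 1 (Upper bound).** *Let the dual space be $\kappa$-regular and let Assumptions 1 and 2 hold. Suppose that $B\ge d^3$ and $t_\kappa\le B\tau_1$. Then some protocol outputs $x$ with $\|\nabla f(x)\|_*^2\le\varepsilon$, with probability at least $1-\delta$, in time*

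$$
\widetilde O\Big(t_\kappa\frac{L\Delta}{\varepsilon}\Big).
$$

**Theorem 2 (Lower bound).** *For every $d$ and $\kappa\in[1,d]$ there is a norm on $\mathbb R^d$, with $\kappa$-regular dual, that has the following property. Take any times $\tau_i,\beta_i$ and parameters with*

$$
B\ge d^3,\qquad C\le\frac{L\Delta}\varepsilon\le\frac{cd}{\ln n},\qquad\text{where } n=\sum_{i=1}^N\Big\lceil\frac{t_\kappa L\Delta}{\varepsilon\tau_i}\Big\rceil.
$$

*For every protocol that stops within time*

$$
\frac{c}{\ln^2(ed)}\,t_\kappa\frac{L\Delta}{\varepsilon},
$$

*there is an instance satisfying Assumptions 1 and 2 on which its output has $\|\nabla f(x)\|_*^2>\varepsilon$ with probability at least $1/2$. The noise of this instance has dual norm at most $\sigma$ almost surely.*

When the links are infinitely fast, $U=R_a=\sum_ik_i$. Then $t_\kappa$ is the time needed to collect $\kappa B/2$ gradients, which corresponds to one iteration of Rennala NSGD.

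### 3.5 Identical Workers and the Critical Bandwidth

**Corollary 1.** *If $\tau_i=\tau$, $\beta_i=\beta$ and $q=B/N$, then*

$$
t_\kappa\asymp\tau+\beta+\tau\kappa q+\min\Big\{\sqrt{\tau\beta d\kappa q},\ \ \beta dq+(\tau\beta^2d^2q)^{1/3}\Big\}.\tag{5}
$$

Table 1 evaluates (5) on a cluster where the two constraints matter only in combination.

*Table 1. Optimal time divided by $L\Delta/\varepsilon$, up to logarithms, for $N=dB$ workers with $\tau=1$, in the regime of Theorems 1 and 2.*

| Links | Euclidean norm | Worst norm on $\mathbb R^d$ |
|---|---|---|
| Instantaneous | $1$ | $1$ |
| One bit per second | $1$ | $d^{1/3}$ |

**Proposition 1 (Sufficient bandwidth).** *Let the dual space be $\kappa$-regular, let Assumptions 1 and 2 hold, and let $B\ge1$. If $\tau_i/\beta_i\ge d/\sqrt\kappa$ for every $i$, then some protocol attains (1) with probability at least $1-\delta$.*

**Corollary 2 (Necessary bandwidth).** *Let $B=d^3$ and $C\le L\Delta/\varepsilon\le cd/\ln(ed)$. Take $N=\lceil\kappa B\rceil$ identical workers with $b=\tau/\beta\in[1,d/\sqrt\kappa]$. Then (1) equals $\widetilde O(\tau L\Delta/\varepsilon)$, whereas the optimal time for the norm of Theorem 2 is*

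$$
\widetilde\Theta\left(\frac{\tau L\Delta}\varepsilon\,\min\Big\{\Big(\frac db\Big)^{1/2},\ \Big(\frac d{b\sqrt\kappa}\Big)^{2/3}\Big\}\right).
$$

## 4 Conclusion

The guarantee of Rennala NSGD extends to all $\kappa$-regular spaces down to a bandwidth of $d/\sqrt\kappa$ bits per gradient computation, and in general no further. In the regime considered, the optimal time at any bandwidth is given by (3). It depends on every regularity scale between $1$ and $\kappa$, and the cluster determines which scale is hardest. Appendix B states the restrictions on these results.

## Appendix A: Notation

The letters $c,C$ denote positive absolute constants that may change between occurrences. The relation $\asymp$ hides such constants. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of logarithms of $d$, $N$, $B$, $L\Delta/\varepsilon$ and $1/\delta$.

We write $|\cdot|$ for the Euclidean norm and $\mathcal B_2$ for its unit ball. The Gaussian width of a set is $\mathrm w(\mathcal S)=\mathbb E\sup_{y\in\mathcal S}\langle G,y\rangle$. The quantity $\ell(\Sigma)$ is the expected dual norm of a centered Gaussian vector with covariance $\Sigma$. It is monotone in $\Sigma$ and independent of the choice of coordinates.

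## Appendix B: Limitations

**Parameter range.** We do not determine the optimal time outside the stated ranges, and we do not claim that the exponent in $B\ge d^3$ is necessary. Theorem 2 concerns the worst norm. Particular norms may be easier.

**Computation model.** The server chooses all query points, so private local optimization steps are not covered. The protocols know the norm, the problem constants and the worker speeds. Their encoders use large nets and are not claimed to be computationally efficient.

## Appendix C: Useful Auxiliary Results

Facts F1–F4 are in Pisier (1989). For F5 and F6, see Ball (1997) and Bakry et al. (2014).

**F1 (Sudakov).** A compact set $\mathcal S$ contains a Euclidean $\varrho$-net of log-cardinality at most $C\mathrm w(\mathcal S)^2/\varrho^2$.

**F2 ($K$-convexity).** If $\|u(G)\|\le1$ and $A=\mathbb E[u(G)G^\top]$, then $\mathbb E\|AG\|\le C\mathcal L$.

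**F3 ($\ell$-position).** In suitable coordinates, $\mathrm w(K)\ell(I)\le Cd\mathcal L$.

**F4 (Low $M^*$ estimate).** On some subspace of dimension at least $d/2$, we have $|y|\le Cd^{-1/2}\mathrm w(K)\|y\|_*$.

**F5 (John).** In suitable coordinates, $K\subseteq\mathcal B_2$ and $I=\sum_lc_ly_ly_l^\top$, where $y_l\in K$, $c_l>0$ and $\sum_lc_l=d$. Writing $G=\sum_l\sqrt{c_l}\,g_ly_l$ with independent standard normal $g_l$ and applying (2) gives $\ell(I)\le\sqrt{\kappa d}$.

**F6 (Sphere).** Let $v$ be uniform on the unit sphere of $\mathbb R^p$, with $p\ge3$. For $|y|\le1$ and $\eta>0$, we have $\mathbb P(\langle v,y\rangle>\eta)\le e^{-p\eta^2/2}$. For smooth $h>0$,

$$
\mathbb E[h\ln h]-\mathbb Eh\ln\mathbb Eh\le\frac Cp\,\mathbb E\frac{|\nabla h|^2}h.
$$

## Appendix D: Proofs of the Upper Bounds

### D.1 From Mean Estimation to Stationarity

**Lemma 2.** *Let $B\ge1$. Suppose that the following task can always be solved in time $t$ with probability at least $3/4$. Given a point and a function $X\in K$ of a response at that point, with $\|\mathbb EX\|_*\le B^{-1/2}$, estimate $\mathbb EX$ to dual-norm accuracy $c/\sqrt{B\ln(eB)}$. Then an $\varepsilon$-stationary point can be output in time $\widetilde O(tL\Delta/\varepsilon)$ with probability at least $1-\delta$.*

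*Proof.* **Step 1: refining an estimate.** Suppose that the server knows $h$ with $\|h-\nabla f(x)\|_*\le\varrho$, where $\varrho\ge\sqrt\varepsilon$. Put $\lambda=C\sqrt{\ln(eB)}$ and $\varrho'=\lambda\varrho\sqrt B$, and let

$$
X=\frac{g-h}{\max\{\varrho',\|g-h\|_*\}}.
$$

Since $\varrho'-\varrho\ge(\lambda-1)\sigma$, Assumption 2 gives

$$
\|h+\varrho'\mathbb EX-\nabla f(x)\|_*\le\sigma\int_{\lambda-1}^\infty e^{1-u^2}du\le\frac{\sqrt\varepsilon}{48}.
$$

In particular, $\|\mathbb EX\|_*\le2\varrho/\varrho'\le B^{-1/2}$. Solving the task therefore estimates $\nabla f(x)$ within $\varrho/24$, with probability at least $3/4$.

Repeat this $O(\ln(2/\delta'))$ times, and select an estimate within $\varrho/12$ of more than half of the estimates. With probability at least $1-\delta'$, such an estimate exists and its error is at most $\varrho/8$.

**Step 2: descent.** Assumption 1 gives $\|\nabla f(0)\|_*\le\sqrt{2L\Delta}$. Starting from $h=0$, logarithmically many refinements produce an estimate with error at most $\sqrt\varepsilon/8$.

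Given such an estimate $h$ at $x$, output $x$ if $\|h\|_*\le7\sqrt\varepsilon/8$. Otherwise choose $u$ with $\|u\|=1$ and $\langle h,u\rangle=\|h\|_*$, and move to $x-\sqrt\varepsilon\,u/(2L)$. The objective decreases by at least $3\varepsilon/(8L)-\varepsilon/(8L)=\varepsilon/(4L)$.

At the new point, $h$ has error at most $5\sqrt\varepsilon/8$, so one refinement with $\varrho=\sqrt\varepsilon$ restores the accuracy. There are at most $4L\Delta/\varepsilon$ moves. A union bound with $\delta'=c\delta\varepsilon/(L\Delta)$ completes the proof. ∎

### D.2 One-Bit Messages

We use a Gaussian form of the halfspace mechanism of Duchi et al. (2018). For $y\in\mathbb R^D$ with $|y|\le\varrho$, the server draws $G$ and requests a random sign $\varsigma$ with

$$
\mathbb E[\varsigma\mid G]=\frac{|y|}\varrho\operatorname{sign}\langle G,y\rangle.
$$

The coin used for $\varsigma$ is part of the seed. The *sign message* $\hat y=\varrho\sqrt{\pi/2}\,\varsigma G$ has mean $y$.

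For independent sign messages, weights $\omega_l$ and any norm $\|\cdot\|'$,

$$
\mathbb E\Big\|\sum_l\omega_l(\hat y_l-y_l)\Big\|'\le\sqrt{2\pi}\Big(\sum_l\omega_l^2\varrho_l^2\Big)^{1/2}\mathbb E\|G\|'.\tag{6}
$$

Indeed, symmetrization costs a factor $2$, and $\varsigma G$ multiplied by an independent uniform sign is standard Gaussian.

**Proof of Proposition 1.** Use the coordinates of F3 and put $b=\lceil d/\sqrt\kappa\rceil$. By F1, $K$ has a net with at most $2^b$ points and radius $C\mathrm w(K)/\sqrt b$. For each sample $X$, the worker sends the index of a nearest net point and $b$ sign messages for the remainder. By (2) and (6), the average of $n$ decoded samples has expected error at most

$$
2\sqrt{\frac\kappa n}+\frac{C\mathrm w(K)\ell(I)}{b\sqrt n}\le C\mathcal L\sqrt{\frac\kappa n}.
$$

Thus $n=\widetilde O(\kappa B)$ suffices in Lemma 2. Worker $i$ spends at most $\tau_i+2b\beta_i\le5\tau_i$ per sample. For every $S$, the first $S$ workers therefore deliver $n$ samples within time $5(n+S)/\sum_{i\le S}\tau_i^{-1}$. This gives (1). ∎

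### D.3 Proof of the Key Lemma

Set $\eta_j=2^{1-j}d\mathcal L$ and $J=\lceil\log_2\eta_0\rceil\asymp\mathcal L$. We construct maps $Q_j$, residuals $r_j=X-Q_j(X)$ and matrices $S_j,\Sigma_j$ such that

$$
\mathbb Er_jr_j^\top\preceq\Sigma_j,\qquad0\prec S_j\preceq\Sigma_j,\qquad\ln\det\Sigma_j-\ln\det S_j\le\eta_j.\tag{7}
$$

In the coordinates of F5, start with $Q_0=0$, $\Sigma_0=I$ and $S_0=I/d^2$. Then (7) holds, $\ell(S_0)\le1$ and $|r_0|\le1$.

**Step 1: shrinking the ellipsoid.** Given step $j<J$, change coordinates so that $\Sigma_j=I$. Put $\lambda=J\eta_j/\sqrt a$ and maximize

$$
\ln|\det\Gamma|-\lambda\,\mathbb E\|\Gamma G\|_*\qquad\text{over all matrices with }\|\Gamma\|_{\rm op}\le1.
$$

A maximizer exists and is invertible. The objective is invariant under right multiplication by orthogonal matrices, so we may take $0\prec\Gamma\preceq I$. Comparison with $S_j^{1/2}$ gives

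$$
\ell(\Gamma^2)\le\ell(S_j)+\frac{\eta_j}{2\lambda}=\ell(S_j)+\frac{\sqrt a}{2J}.\tag{8}
$$

**Step 2: the optimality condition.** Let $P$ be the spectral projection of $\Gamma$ onto its eigenvalues below $1$. For some $\gamma>0$, every unit vector satisfies $|\Gamma x|\le1-\gamma|Px|^2$. Hence $\|\Gamma+uHP\|_{\rm op}\le1+O(u^2)$ as $u\to0$, for every matrix $H$.

Rescaling this perturbation by $1-O(u^2)$ makes it feasible, so the derivative of the objective in the direction $HP$ vanishes. Differentiation under the expectation is valid because a norm is Lipschitz and almost everywhere differentiable. As $H$ is arbitrary,

$$
\Gamma^{-1}P=\lambda AP,\qquad A=\mathbb E\big[(\nabla\|\cdot\|_*)(\Gamma G)\,G^\top\big].
$$

By Jensen's inequality and F2,

$$
\mathrm w(P\Gamma^{-1}K)=\lambda\,\mathbb E\|APG\|\le\lambda\,\mathbb E\|AG\|\le C\lambda\mathcal L.
$$

**Step 3: refining the quantizer.** Put $\varrho_j^2=\eta_j/(2J+2)$. By F1, there is a map $\pi:K\to K$ with

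$$
\ln\#\pi(K)\le C\mathcal L^5\eta_j/a,\qquad|P\Gamma^{-1}(x-\pi(x))|\le\varrho_j\quad(x\in K).
$$

Set $Q_{j+1}=(I-P)Q_j+P\pi$ and $y=P\Gamma^{-1}(X-\pi(X))$. Since $\Gamma$ commutes with $P$ and is the identity on $\ker P$,

$$
r_{j+1}=\Gamma\big((I-P)r_j+y\big).\tag{9}
$$

Make a moment query for $yy^\top/\varrho_j^2$. Multiply the answer by $\varrho_j^2$ and project it, in Frobenius norm, onto $\{H\succeq0:\operatorname{tr}H\le\varrho_j^2\}$. This set contains $\mathbb Eyy^\top$, and $\varrho_j^2\le Cd$. The result $\hat H$ therefore satisfies $\|\hat H-\mathbb Eyy^\top\|_{\rm op}\le1/(J(J+1))$. Define

$$
S_{j+1}=(1+2/J)\Gamma^2,\qquad\Sigma_{j+1}=S_{j+1}+(1+J)\Gamma\hat H\Gamma.
$$

Apply $(x+y)(x+y)^\top\preceq(1+1/J)xx^\top+(1+J)yy^\top$ to (9). This gives $\mathbb Er_{j+1}r_{j+1}^\top\preceq\Sigma_{j+1}$. The new log-determinant gap is at most $(1+J)\operatorname{tr}\hat H\le\eta_j/2$, so (7) is preserved.

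Moreover, $\Sigma_{j+1}\succeq\Gamma^2$, and $(I-P)r_j$ is orthogonal to $y$. Hence

$$
|\Sigma_{j+1}^{-1/2}r_{j+1}|^2\le|\Sigma_j^{-1/2}r_j|^2+\varrho_j^2.\tag{10}
$$

**Step 4: conclusion.** Take $Q=Q_J$ and $\Sigma=\Sigma_J$. Summing the log-cardinalities gives $\ln\#Q(K)\le C\mathcal L^6d/a$. Summing (10) gives $|\Sigma^{-1/2}r|^2\le Cd$.

By (8), $\ell(S_{j+1})\le(1+1/J)\big(\ell(S_j)+\sqrt a/(2J)\big)$, so $\ell(S_J)\le C\sqrt a$. Finally, $\eta_J\le1$ and (7) imply $\Sigma\preceq eS_J$. ∎

**A consequence for sample means.** Let $r^{(1)},\dots,r^{(n)}$ be independent copies of $r$, with $n\ge d^2$, and put $H=\sum_l\Sigma^{-1/2}r^{(l)}r^{(l)\top}\Sigma^{-1/2}$. Bounding $H-\mathbb EH$ in Frobenius norm gives $\mathbb E\|H\|_{\rm op}\le n+Cd\sqrt n\le Cn$. Gaussian symmetrization then yields

$$
\mathbb E\Big\|\frac1n\sum_lr^{(l)}-\mathbb Er\Big\|_*\le\frac{\sqrt{2\pi}}n\,\ell(\Sigma)\,\mathbb E\|H\|_{\rm op}^{1/2}\le C\sqrt{\frac an}.\tag{11}
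$$

### D.4 Proof of Theorem 1

We solve the task in Lemma 2. Evaluate $k_i,m_i,U,R_a$ at $t_\kappa$, so that $k_i\le B$. Repeating a schedule $W\ge2$ times simulates $W$ copies of each worker. We choose the integer $W$ at the end, and use fresh samples in every phase.

**Step 1: sketching local averages.** Let $Y=Y(X)\in\mathcal B_2$, and suppose that the server knows $h$ with $|h-\mathbb EY|\le B^{-1/2}$. Each copy of a worker with $k_i,m_i\ge1$ forms the average $\bar Y$ of $k_i$ samples.

Put $\Lambda=C\sqrt{\ln(2NW)}$. By the bounded-differences inequality and $k_i\le B$, all these averages satisfy $|\bar Y-h|\le\Lambda/\sqrt{k_i}$ with probability at least $0.99$. Each copy sends $\min\{m_i,d\}$ sign messages for $\bar Y-h$ with this radius, encoding zero if the bound fails. The server gives each message weight $k_i/(dWU)$ and adds $h$.

The resulting weights of individual samples sum to one and are at most $1/(WU)$. They are therefore a convex combination of uniform weights on sets of $\lfloor WU\rfloor$ samples. Let $\mathsf e$ be the expected $\|\cdot\|'$-error of such a uniform average. By convexity, (6) and Markov's inequality, the error is at most

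$$
C\Big(\mathsf e+\frac{\Lambda\,\mathbb E\|G\|'}{\sqrt{dWU}}\Big)\tag{12}
$$

with probability at least $0.9$. This takes time $O(Wt_\kappa)$.

**Step 2: the case $U\ge\kappa B/2$.** Use the coordinates of F5, with $Y=X$, $h=0$ and $\|\cdot\|'=\|\cdot\|_*$. This center is admissible because $|\mathbb EX|\le\|\mathbb EX\|_*\le B^{-1/2}$. By (2) and F5, the error (12) is at most $C\Lambda/\sqrt{WB}$.

**Step 3: building quantizers when $U<\kappa B/2$.** Since $R_1\le U$, definition (3) gives $2U/B\ge1$. It also gives

$$
R_a\ge aB/2\qquad\text{for }2U/B\le a\le\kappa.\tag{13}
$$

Let $a_j=2^{-j}\kappa$ for $0\le j\le j_*$, where $2U/B\le a_{j_*}<4U/B$.

By (13) with $a=\kappa$, in time $O(Wt_\kappa)$ the workers can process at least $W\kappa B/2$ samples and send $\lceil d/\kappa\rceil$ sign messages for each. By (6), this estimates the mean of any function into the unit ball of $\mathbb R^D$, for $D\ge d$, with expected Euclidean error at most

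$$
C\sqrt{D/(dWB)}.\tag{14}
$$

For $D=d^2$, this is at most $C/(d\sqrt W)$, because $B\ge d^3$.

Apply Lemma 1 for every $a_j$, obtaining $Q_j$, $\Sigma_j$ and $r_j=X-Q_j(X)$. This requires $O(\mathcal L^2)$ moment queries in total. Then apply (14) with $D=d$ to

$$
Y=\Sigma_{j_*}^{-1/2}r_{j_*}/\sqrt{Cd}\in\mathcal B_2
$$

to obtain the center $h$ required in Step 1. If $W\ge C\mathcal L^8$, Markov's inequality shows that all these answers are accurate enough with probability at least $0.95$.

**Step 4: summing the levels.** Put $Q_{-1}=0$ and $r_{-1}=X$. Then

$$
\mathbb EX=\sum_{j=0}^{j_*}\mathbb E\big[Q_j(X)-Q_{j-1}(X)\big]+\mathbb Er_{j_*}.
$$

One value of $Q_j-Q_{j-1}$ can be sent exactly with $O(\mathcal L^6d/a_j)$ bits. By (13), at least $Wa_jB/2\ge d^2$ independent values can be collected in time $O(W\mathcal L^6t_\kappa)$. Since $Q_j(X)-Q_{j-1}(X)=r_{j-1}-r_j$, inequalities (2) and (11) bound the expected error of their average by $C/\sqrt{WB}$.

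Estimate $\mathbb Er_{j_*}$ by Step 1, using the norm $\|y\|'=\sqrt{Cd}\,\|\Sigma_{j_*}^{1/2}y\|_*$. Here $\mathbb E\|G\|'\le C\sqrt{da_{j_*}}$. By (11) and (12), the error is at most $C\Lambda\sqrt{a_{j_*}/(WU)}\le C\Lambda/\sqrt{WB}$.

In either case, the total error is at most $C(\mathcal L+\Lambda)/\sqrt{WB}$ with probability at least $3/4$, and the time is $O(W\mathcal L^7t_\kappa)$. A polylogarithmic $W$ meets the requirement of Lemma 2. ∎

## Appendix E: Proof of the Lower Bound

### E.1 The Norm and the Noise

For each $s\in[d]$, let $\zeta\in\{\pm1\}^d$ have $4s$-wise independent uniform coordinates and at most $(d+1)^{4s}$ possible values. Such a law exists by Carathéodory's theorem, applied to the multilinear monomials of degree at most $4s$.

Split the coordinates into $s$ blocks of size at most $\lceil d/s\rceil$. Obtain $z$ from $\zeta$ by multiplying each block by an independent uniform sign. The support $\mathcal Z_s$ of $z$ is symmetric and has at most $e^{h_s}$ points, where $h_s=5s\ln(d+1)$. Define the dual unit ball by

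$$
K=\operatorname{conv}\Big(\mathcal B_2\cup\bigcup_{d/\kappa\le s\le d}h_s^{-1/2}\mathcal Z_s\Big).
$$

Since $\mathcal B_2\subseteq K\subseteq\sqrt\kappa\,\mathcal B_2$, the dual space is $\kappa$-regular, with the Euclidean auxiliary norm.

For $u\ge2$, the probability that one of the added points has inner product with $G$ above $u\sqrt d$ is at most $\sum_se^{h_s(1-u^2/2)}\le2e^{-u^2/4}$. Thus $\mathrm w(K)\le C\sqrt d$. By F4, there are an absolute constant $C_0\ge1$ and a subspace $\mathcal Y$ of dimension at least $d/2$ such that

$$
\|y\|_*\le|y|\le\|y\|\quad(y\in\mathbb R^d),\qquad|y|\le C_0\|y\|_*\quad(y\in\mathcal Y).\tag{15}
$$

Now fix the cluster. By (3), some $a\in[1,\kappa]$ satisfies

$$
U(t_\kappa/2)+R_a(t_\kappa/2)<aB.\tag{16}
$$

Fix $s=\lceil d/a\rceil$ and let $P_0$ be the corresponding law of $(\zeta,z)$. For $|\theta|\le1/(2\sqrt d)$, define

$$
dP_\theta=(1+\langle\theta,z\rangle)\,dP_0.
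$$

Under $P_0$, we have $\mathbb E[z\mid\zeta]=0$ and $\mathbb Ezz^\top=I$. Hence $P_\theta$ is a probability law under which $z$ has mean $\theta$. The marginal law of $\zeta$ does not depend on $\theta$.

### E.2 The Hard Function

For an integer $T\ge1$, put $p=\lfloor d/4\rfloor$ and $p'=\lfloor d/(4T)\rfloor$. Identify a subspace of $\mathcal Y$ isometrically with $\mathbb R^p\times(\mathbb R^{p'})^T$. Write $(u,y_1,\dots,y_T)$ for the orthogonal projection of $x$ onto it.

Draw independent uniform unit vectors $v_j\in\mathbb R^p$ and $w_j\in\mathbb R^{p'}$. With $\rho(y)=y/\sqrt{1+|y|^2}$, set

$$
\mu_j=\langle v_j,\rho(u)\rangle,\qquad\nu_j=\langle w_j,\rho(y_j)\rangle.
$$

Fix smooth nondecreasing functions $\psi$ and $\phi$ as follows. The function $\psi$ equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. The function $\phi$ vanishes on $(-\infty,1/8]$ and has $\phi'\ge1$ on $[1/4,1/2]$. Put

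$$
\vartheta_j=\frac\pi2\psi(\nu_j),\qquad\bar\omega_j=\prod_{l<j}\sin^2\vartheta_l,\qquad\omega_j=\bar\omega_j\cos^2\vartheta_j,\qquad H_j=\mu_j+\psi(\mu_j)(1+\nu_j).
$$

The hard function is $F=F^0+F^1$, where

$$
F^0=\frac18\Big(|u|^2+\sum_{l=1}^T|y_l|^2\Big)-A\sum_{l=1}^T\phi(\nu_l),\qquad F^1=-\sum_{l=1}^T\omega_lH_l.
$$

Finding $v_j$ exposes $w_j$, and finding $w_j$ exposes $v_{j+1}$. To express this, let $F_j^0$ be $F^0$ with its last sum restricted to $l<j$, and let

$$
F_j^1=-\sum_{l<j}\omega_lH_l-\bar\omega_j\mu_j.
$$

**Lemma 3.** *There are absolute constants $A,C_1,C_2\ge1$ with the following properties.*

1. *$|\nabla F^1|\le C_1$, $|\nabla F_j^1|\le C_1$, $\|\nabla^2F\|_{\rm op}\le C_2$, and $F(0)-\inf F\le C_2T$.*
2. *If $\nu_T<1/2$, then $|\nabla F|\ge1/10$.*
3. *If $\mu_j\le1/4$ and $\nu_l\le1/8$ for all $l\ge j$, then $\nabla F^0=\nabla F_j^0$ and $\nabla F^1=\nabla F_j^1$.*
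4. *$\nabla F_j^1(x)=b(x)+M(x)v_j$ with $\|M(x)\|_{\rm op}\le C_1$. The functions $F_j^0$, $b$ and $M$ involve only the vectors $v_l,w_l$ with $l<j$.*

*Proof.* **Part 1.** Let $\Psi(\vartheta)=\bigotimes_j(\cos\vartheta_j,\sin\vartheta_j)$. The vectors $\Psi$, $\partial_j\Psi$ and $\partial_j\partial_l\Psi$ for $j<l$ are orthonormal, and $\partial_j^2\Psi=-\Psi$. Therefore $|D\Psi[h]|=|h|$ and $|D^2\Psi[h,h]|\le\sqrt3\,|h|^2$. The first two derivatives of $x\mapsto\vartheta$ are bounded by absolute constants, because this map acts on separate blocks.

Both $F^1$ and $F_j^1$ have the form $-\langle\Psi,\mathsf D(x)\Psi\rangle$, where $\mathsf D$ is diagonal with entries among $0$, $H_l$ and $\mu_j$. These entries and their first two derivatives are uniformly bounded. The product rule bounds the first two derivatives of $F^1$ and $F_j^1$ by a constant $C_1$ that does not depend on $A$.

Treating the $\mu_l,\nu_l$ as free variables in $[-1,1]$, the same argument gives $|\partial F^1/\partial\nu_j|\le C_1$. Set $A=C_1+1$. The Hessian of $F^0$ is block diagonal and bounded. Finally, $F(0)=0$ and $F\ge-A\phi(1)T-3$.

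**Part 2.** We first show that, for a unit vector $v$ and $\lambda\ge1$,

$$
\langle v,\rho(y)\rangle\le\tfrac12\quad\Longrightarrow\quad\big|y/4-\lambda D\rho(y)v\big|\ge\tfrac1{10}.\tag{17}
$$

The symmetric matrix $D\rho(y)$ has eigenvalue $(1+|y|^2)^{-3/2}$ along $y$ and $(1+|y|^2)^{-1/2}$ on $y^\perp$. If $|y|\le1$, the norm in (17) is at least $2^{-3/2}-1/4>1/10$.

If $|y|>1$, then $\langle v,y\rangle/|y|\le1/\sqrt2$. So the signed radial component of $v$ is at most the length of its tangential component. Consequently, if the vector in (17) has tangential length $\eta$, its radial component is at least $1/4-\eta$. Its norm is then at least $1/8$.

Now let $j$ be the first index with $\nu_j<1/2$. If $\nu_j\ge1/4$, apply (17) to block $y_j$ with $\lambda=A\phi'(\nu_j)-\partial F^1/\partial\nu_j\ge1$.

If $\nu_j<1/4$, then $F^1=-H_j$ locally in $(u,y_j)$, with the other blocks fixed. When $\mu_j\le1/2$, apply (17) to block $u$ with $\lambda=1+\psi'(\mu_j)(1+\nu_j)$. Otherwise apply it to block $y_j$ with $\lambda=1+A\phi'(\nu_j)$.

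**Part 3.** Near the given point, $\vartheta_j=0$. Hence $\omega_j=\bar\omega_j$ and $\omega_l=0$ for $l>j$. Also, $\psi$ and $\psi'$ vanish at $\mu_j$, and $\phi'$ vanishes at $\nu_l$ for $l\ge j$.

**Part 4.** The affine form follows from the definition of $F_j^1$. Applying Part 1 with $v_j$ and $-v_j$ bounds $M$. ∎

**Scaling.** Set

$$
\gamma=20C_0\sqrt\varepsilon,\qquad T=\Big\lfloor\frac{L\Delta}{C_2^2\gamma^2}\Big\rfloor,\qquad f(x)=\frac{C_2\gamma^2}LF\Big(\frac{Lx}{C_2\gamma}\Big),\qquad\alpha=\frac{2\gamma\sqrt{h_s}}\sigma.
$$

From now on, points are written in the variable of $F$. By (15) and Lemma 3, $f$ satisfies Assumption 1, and $\|\nabla f\|_*\ge2\sqrt\varepsilon$ whenever $\nu_T<1/2$.

Since $t_\kappa\ge\tau_1$, the hypotheses of Theorem 2 give $T\asymp L\Delta/\varepsilon$ and $T\le n$. They also allow us to assume that $d$ and $p'/\ln n$ exceed any fixed absolute constant.

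The oracle returns

$$
\gamma\big(\nabla F^0(x)+z/\alpha\big),\qquad z\sim P_{\alpha\nabla F^1(x)}.\tag{18}
$$

We have

$$
\alpha^2\le\frac{Cd\mathcal L}{aB}.\tag{19}
$$

Because $B\ge d^3$ and $d$ is large, $\alpha C_1\le1/(2\sqrt d)$, so (18) is well defined. It is unbiased, and its error has dual norm at most $2\gamma\sqrt{h_s}/\alpha=\sigma$.

The *stage-$j$ oracle* is (18) with $F_j^0,F_j^1$ in place of $F^0,F^1$.

### E.3 Information Gained in a Time Window

**Lemma 4.** *Fix the seed, the vectors $v_l,w_l$ for $l<j$, and the state of the system, including all pending responses and bits. Let $v=v_j$ be uniform, and answer all new queries by the stage-$j$ oracle for $t$ seconds. Let $\Pi$ be the sequence of bits both requested and delivered in this window. Then*

$$
I(v;\Pi)\le C\alpha^2\mathcal L\,\big(U(t)+R_a(t)\big).
$$

*Proof.* Worker $i$ completes at most $k_i$ new responses and contributes at most $m_i$ bits to $\Pi$. Call it *wide* if $m_i>s$ and *narrow* otherwise.

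The vectors $\zeta$ of the wide workers can be sampled in advance, independently of $v$. Conditioning on them can only increase $I(v;\Pi)$. We condition on them in Steps 1 and 2, and average over them afterwards.

**Step 1: factorization.** Order the bits by their request times. A transcript $\pi$ determines all query points. It also determines the set $\mathcal A_{i,\pi}$ of samples $(z_{i,1},z_{i,2},\dots)$ consistent with the bits of worker $i$. This set does not depend on $v$, since $F_j^0$ does not. Thus

$$
\mathbb P_v(\Pi=\pi)=\prod_ip_i(\pi,v),
$$

where $p_i$ is the probability of $\mathcal A_{i,\pi}$ under the product of the sample laws prescribed by $\pi$.

The same factorization holds for every prefix of $\pi$. Appending a bit of worker $i$ changes only the factor $p_i$, so $p_i$ is the product of the conditional probabilities of that worker's bits. This has two consequences:

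$$
\mathbb E|\nabla_v\ln\mathbb P_v(\Pi)|^2=\sum_i\mathbb E|\nabla_v\ln p_i|^2,\qquad\mathbb E[1/p_i]\le2^{m_i}.\tag{20}
$$

The first holds because the conditional scores of successive bits are martingale differences. The second holds because the reciprocal conditional probability of a bit has conditional mean at most $2$.

**Step 2: the score of one worker.** Fix $i$ with $k=k_i\ge1$ and $m=m_i\ge1$; other workers contribute zero. Let $\theta_r$ and $M_r$ be the tilt and the matrix from Lemma 3 at its $r$-th query. Differentiation gives

$$
\nabla_v\ln p_i=\mathbb E[S\mid\mathcal A_{i,\pi}],\qquad S=\alpha\sum_r\frac{M_r^\top z_r}{1+\langle\theta_r,z_r\rangle},\tag{21}
$$

where the expectation is under the product law. By the factorization, this also equals $\mathbb E[S\mid\Pi=\pi]$ in the actual run.

In the actual run, $S$ is a sum of at most $k$ martingale differences of length at most $2\alpha C_1\sqrt d$. Hence

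$$
\mathbb E|\nabla_v\ln p_i|^2\le C\alpha^2kd.\tag{22}
$$

For a second bound, put $V_r=I$ for a narrow worker and $V_r=\mathbb E_0[z_rz_r^\top\mid\zeta_r]$ for a wide worker. Under $P_0$, the even moments of $\langle y,z_r\rangle$ up to order $4m$ are at most those of $N(0,y^\top V_ry)$. For narrow workers, this follows from $4s$-wise independence. For wide workers, $\langle y,z_r\rangle$ is a Rademacher sum given $\zeta_r$.

Fix $\pi$ and a unit vector $h$, and put $\Lambda_i=\|\sum_rM_r^\top V_rM_r\|_{\rm op}$. Under the product law, the summands of $\langle h,S\rangle$ are independent and centered. Since $1+\langle\theta_r,z_r\rangle\ge1/2$, the even moments of the $r$-th summand up to order $4m$ are at most those of $N(0,4\alpha^2h^\top M_r^\top V_rM_rh)$. Symmetrizing and expanding the $4m$-th power gives

$$
\|\langle h,S\rangle\|_{L^{4m}}\le4\alpha\sqrt{4m\Lambda_i}.
$$

Hölder's inequality in (21) now yields

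$$
|\nabla_v\ln p_i|^2\le64\alpha^2m\Lambda_i\,p_i^{-1/(2m)}.
$$

By Cauchy–Schwarz, Jensen's inequality and (20),

$$
\mathbb E|\nabla_v\ln p_i|^2\le C\alpha^2m\,(\mathbb E\Lambda_i^2)^{1/2}.\tag{23}
$$

**Step 3: bounding $\Lambda_i$.** For a narrow worker, $\Lambda_i\le C_1^2k$.

For a wide worker, $V_r$ is block diagonal, with $\|V_r\|_{\rm op}\le\lceil d/s\rceil\le2a$ and $\mathbb EV_r=I$. It is independent of everything that precedes the corresponding query, including $M_r$. Thus $Z_r=M_r^\top V_rM_r/(2aC_1^2)$ satisfies $0\preceq Z_r\preceq I$ and

$$
\mathbb E[e^{Z_r}\mid\text{past}]\preceq I+2\,\mathbb E[Z_r\mid\text{past}]\preceq(1+1/a)I.
$$

Set $Z_r=0$ if there is no $r$-th query. Iterating the Golden–Thompson inequality, as in Ahlswede and Winter (2002), gives $\mathbb E\operatorname{tr}\exp(\sum_{r\le k}Z_r)\le de^{k/a}$. Therefore $(\mathbb E\Lambda_i^2)^{1/2}\le C(k+a\mathcal L)$.

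**Step 4: summation.** A wide worker has $am/d\ge1$, so $am/d\le2\lfloor am/d\rfloor$. Taking the smaller of (22) and (23) gives, for every worker,

$$
\mathbb E|\nabla_v\ln p_i|^2\le C\alpha^2d\mathcal L\Big(k\min\{1,m/d\}+\min\{k,\lfloor am/d\rfloor\}\Big).
$$

Finally, apply the entropy inequality of F6 to $v\mapsto\mathbb P_v(\Pi=\pi)$ and sum over $\pi$. This bounds the conditional mutual information by $(C/p)\,\mathbb E|\nabla_v\ln\mathbb P_v(\Pi)|^2$. The lemma follows from (20) and $p\asymp d$. ∎

### E.4 Proof of Theorem 2

Let $W=\lceil C'\mathcal L^2\rceil$ for a large absolute constant $C'$, and put $t=t_\kappa/(2W)$. By (4), (16) and (19), the bound in Lemma 4 is at most $Cd/C'$.

Consider a protocol that stops within time $Tt/2$, and count its output as a final query. It makes at most $n+1\le2n$ queries.

**Step 1: an idealized run.** Keep a counter $j$, initially $1$. When a query $x$ is issued, increase $j$ until $\mu_j(x)\le1/4$ or $j=T+1$. In the latter case, stop. Otherwise answer by the stage-$j$ oracle.

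Call the run *bad* if some query answered at a stage $j$ has $\nu_l>1/8$ for some $l\ge j$. The queries issued while the counter is at most $l$ are independent of $w_l$. By F6,

$$
\mathbb P(\text{bad})\le2nTe^{-p'/128}\le1/8.
$$

By Part 3 of Lemma 3, the real and idealized runs can be coupled to coincide unless the run is bad or the counter reaches $T+1$. Outside these two events, the output has $\nu_T\le1/8$ and is not $\varepsilon$-stationary.

**Step 2: a stage is rarely short.** Call stage $j$ *short* if it begins and then ends within $t$ seconds. Condition on the seed, on $v_l,w_l$ for $l<j$, and on all responses drawn in earlier stages. These determine the state at the beginning of stage $j$, and $v_j$ is still uniform.

Continue for $t$ seconds with the stage-$j$ oracle, as in Lemma 4. This continuation agrees with the idealized run until the stage ends. So the stage is short only if some query of the continuation, including the query that began the stage, has $\mu_j>1/4$.

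These queries are determined by $\Pi$. If $v_j$ and $\Pi$ were independent, the event would have probability at most $2ne^{-p/32}\le e^{-d/200}$, by F6. Data processing for relative entropy therefore gives

$$
\mathbb P(\text{stage }j\text{ is short})\le\frac{Cd/C'+\ln2}{d/200}\le\frac18,
$$

once $C'$ and $d$ are large enough.

**Step 3: conclusion.** If the counter reaches $T+1$ by time $Tt/2$, at least $T/2$ stages are short. By Markov's inequality, this has probability at most $1/4$.

The protocol therefore succeeds with probability at most $3/8$ on the random instance, and hence on some fixed instance. Since $Tt/2\asymp t_\kappa L\Delta/(\varepsilon\mathcal L^2)$, the theorem follows. ∎

## Appendix F: Proofs of the Corollaries

**Proof of Corollary 1.** Let $t^U(a)$ and $t^R(a)$ be the first times at which $U$ and $R_a$, respectively, reach $aB$. By (4),

$$
t_\kappa\asymp\sup_{1\le a\le\kappa}\min\{t^U(a),t^R(a)\}.
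$$

For identical workers, $U\ge aB$ means $k\ge aq$ and $km\ge daq$. The condition $R_a\ge aB$ means $k\ge\lceil aq\rceil$ and $m\ge\lceil aq\rceil d/a$. Thus

$$
t^U(a)\asymp\tau+\beta+\tau aq+\sqrt{\tau\beta daq},\qquad t^R(a)\asymp(1+aq)(\tau+\beta d/a).
$$

Since $a\le d$, their minimum has order

$$
\tau+\beta+\tau aq+\min\{\sqrt{\tau\beta daq},\ \beta dq\}+\min\{\sqrt{\tau\beta daq},\ \beta d/a\}.
$$

All terms except the last are nondecreasing in $a$. The two entries of the last minimum meet at $a_*=(\beta d/(\tau q))^{1/3}$, where they equal $(\tau\beta^2d^2q)^{1/3}$.

If $a_*\ge1$, the supremum of the last term is $\min\{\sqrt{\tau\beta d\kappa q},(\tau\beta^2d^2q)^{1/3}\}$. If $a_*<1$, both that term and the cube root are at most $\tau q$, and are absorbed. This proves (5). ∎

**Proof of Corollary 2.** Here $q\asymp1/\kappa$, so taking $S=N$ in (1) gives $\widetilde O(\tau L\Delta/\varepsilon)$. With $x=d/b\ge\sqrt\kappa$, formula (5) becomes

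$$
t_\kappa/\tau\asymp\min\big\{\sqrt x,\ \ x/\kappa+(x^2/\kappa)^{1/3}\big\}.
$$

If $x\le\kappa^2$, the cube root dominates $x/\kappa$. If $x>\kappa^2$, it exceeds $\sqrt x$. In both cases the term $x/\kappa$ can be dropped.

Finally, $t_\kappa\le C\sqrt d\,\tau\le B\tau$ and $n\le d^C$, so Theorems 1 and 2 both apply. ∎
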